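# On Rounding Integer Programs and the Uniform Minors of the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integer matrix with $n$ columns and bounded entries, such that the column-matroid of $[I,A]$ excludes a fixed uniform matroid as a minor. We show that the $k\times k$ subdeterminants of $A$ are $2^{O(k)}$. Consequently, any fractional solution of $Ax\le b$ can be rounded, in expected polynomial time and without loss in a given linear objective, so that each constraint is violated by $O(\log n)$. This bound is tight for rounding, already for $(0,\pm1)$-matrices with $U_{2,5}$ and $U_{3,5}$ excluded. For $(0,\pm1)$-matrices with $U_{5,10}$ excluded, it is NP-hard to achieve violation $\frac1{200}\log n$, even when the integer program is feasible.

## 1 Introduction

Let $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Z^m$ and $c\in\mathbf Z^n$, where $n\ge2$. This paper compares two problems:

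(IP) Maximize $c^\top x$ over all $x\in\mathbf Z^n$ with $Ax\le b$ and $x\ge0$.

(LP) Maximize $c^\top x$ over all $x\in\mathbf R^n$ with $Ax\le b$ and $x\ge0$.

We write $M([I,A])$ for the column-matroid of $[I,A]$. Excluding a single minor from this matroid removes the gap between the two problems [11, 18].

**Theorem 1 (Tutte; Hoffman and Kruskal).** *If $A$ is a $(0,\pm1)$-matrix and $M([I,A])$ has no $U_{2,4}$-minor, then all subdeterminants of $A$ lie in $\{0,\pm1\}$ and all vertices of (LP) are integral.*

Cunningham and Geelen [2, Problem 1] asked whether (IP) is still solvable in polynomial time for $(0,\pm1)$-matrices when a longer line $U_{2,l}$ and its dual are excluded instead. For $l\ge5$ it is not, unless P = NP. Indeed, the edge-vertex incidence matrix of a graph has all subdeterminants in $\{0,\pm2^j\}$, so its matroid is ternary, and it encodes the stable set problem.

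This leaves a question that we have not seen asked. *If a long line is excluded, by how much must the constraints be violated in order to round a solution of (LP)?* The worst-case answer is $\Theta(\log n)$ for each fixed $l\ge5$, and the upper bound holds much more widely.

For $a\ge2$ and $\Delta\ge1$, let $\mathcal A(a,\Delta)$ be the class of integer matrices $A$, with entries of absolute value at most $\Delta$, such that $M([I,A])$ has no $U_{a,2a}$-minor. The matrices considered in [2, Problem 1] lie in $\mathcal A(l,1)$. Logarithms are to base 2. Our main result is as follows.

**Theorem 2.** *For all $a$ and $\Delta$ there are a constant $\gamma$ and a randomized algorithm that, given $A\in\mathcal A(a,\Delta)$, $c\in\mathbf Z^n$ and $x\in\mathbf Q^n$, finds in expected polynomial time a vector $z\in\mathbf Z^n$ with*
$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad c^\top z\ge c^\top x,\qquad \|A(z-x)\|_\infty\le\gamma\log n .$$

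The best bound that we can extract from earlier work is $O(n^{1/4})$, by combining the Growth Rate Theorem [6] with Matoušek's discrepancy bound for shatter functions [16]. We obtain Theorem 2 from a theorem of Jiang and Reis [12] and the next result, whose proof takes most of the paper. For comparison, $k\times k$ Hadamard matrices have determinant $\pm k^{k/2}$.

**Theorem 3.** *For all $a$ and $\Delta$ there is a constant $s$ such that each nonsingular square matrix in $\mathcal A(a,\Delta)$ of order at least 2 has two rows, or two columns, that differ in at most $s$ positions. Hence every $k\times k$ subdeterminant of a matrix in $\mathcal A(a,\Delta)$ has absolute value at most $(2\Delta s)^k$.*

We make no attempt to optimize the constants, which are very large. The logarithm in Theorem 2 is needed as soon as we leave the setting of Theorem 1.

**Theorem 4.** *For infinitely many $n$ there are a $(0,\pm1)$-matrix $A$ with $n$ columns and an integer vector $b$ such that $M([I,A])$ has no $U_{2,5}$- or $U_{3,5}$-minor, (LP) is feasible, and every integer vector violates some inequality of $Ax\le b$ by at least $\frac12\log n$.*

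For the larger class $\mathcal A(5,1)$, it does not help to abandon the linear relaxation.

**Theorem 5.** *For $A\in\mathcal A(5,1)$, it is NP-hard to distinguish instances where (IP) is feasible from instances where every integer vector violates some inequality of $Ax\le b$ by more than $\frac1{200}\log n$.*

The closest precedent for Theorem 3 is due to Davies, Hatzel, Knauer, McCarty and Ueckerdt [3]. They find two nearly equal columns in a standard representation, over a finite field, of any cosimple matroid that excludes both $M(K_t)$ and $M(K_t)^*$. We borrow their idea of combining growth rates with Haussler's packing argument [9]. Our classes contain all graphic and all cographic matroids, so the work lies in showing that cliques and their duals can only occur on opposite sides of a low-order separation (Lemma 5). This is in line with the structure theory announced by Geelen, Gerards and Whittle [5] and with results of Geelen and Nelson on spanning cliques [7]; we use neither. The matrix in Theorem 4 is the Haar matrix, whose discrepancy was studied by Kunisky [13] and by Li and Nikolov [14]. For hardness of discrepancy without a matroid restriction, see [1].

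Theorem 5 does not cover the classes of Cunningham and Geelen, and we leave the following open.

*Problem 1.* Fix $l\ge5$. Suppose that $A$ is a $(0,\pm1)$-matrix, that $M([I,A])$ has no $U_{2,l}$- or $U_{2,l}^*$-minor, and that (IP) is feasible. Can a non-negative integer vector that violates each constraint by $O(1)$ be found in polynomial time?

## 2 Connectivity and Density

Undefined terms and standard facts can be found in Oxley [17]. For a matroid $M$ on $E$, let $\lambda_M(X)=r(X)+r(E-X)-r(M)$; this is one less than the function used in [2]. It is non-negative, symmetric, submodular and invariant under duality. It changes by at most one when an element is added to $X$. Deleting or contracting an element lowers it by zero or one.

For disjoint sets $X$ and $Y$, let $\kappa_M(X,Y)$ be the minimum of $\lambda_M(Z)$ over $X\subseteq Z\subseteq E-Y$. *Tutte's Linking Theorem* [17, Section 8.5] states that $M$ has a minor $N$ on $X\cup Y$ with $\lambda_N(X)=\kappa_M(X,Y)$.

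If the rows and columns of $A$ are indexed by disjoint sets $R$ and $C$, then we take $R\cup C$ as the ground set of $M=M([I,A])$, and call $A$ a *standard matrix* of $M$ for the basis $R$. Submatrices give minors, the transpose gives the dual, and
$$\lambda_M(X)=\operatorname{rank}A[R\cap X,\,C-X]+\operatorname{rank}A[R-X,\,C\cap X].\tag{1}$$

We also use the fact that any representation of $M(K_\nu)$ can be scaled so that each edge $xy$ is represented by $u_x-u_y$, for some vectors $u_x$.

### Growth Rates

Fix a prime $p$ and an integer $q\ge2$. Let $\mathcal M$ be the class of $\mathrm{GF}(p)$-representable matroids $M$ such that neither $M$ nor $M^*$ has a $\mathrm{PG}(q-1,p)$-minor. Constants in Sections 2 to 4 may depend on $p$ and $q$.

**Theorem 6 (Geelen and Whittle [8]; Geelen, Kung and Whittle [6]).**

*(i) For each $\nu$ there is an integer $\beta(\nu)$ such that every simple $\mathrm{GF}(p)$-representable matroid $M$ with more than $\beta(\nu)r(M)$ elements has an $M(K_\nu)$-minor.*

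*(ii) There is an integer $\alpha\ge1$ such that every simple $M\in\mathcal M$ has at most $\alpha\, r(M)^2$ elements.*

By (ii), if $A$ is a matrix over $\mathrm{GF}(p)$ with $M([I,A])\in\mathcal M$, then
$$\text{a submatrix of $A$ with $k\ge1$ columns has at most $p\alpha k^2$ distinct rows.}\tag{2}$$
The same holds with rows and columns exchanged.

### Sampling

We need the following form of Haussler's argument [9].

**Lemma 1.** *Let $\mathcal P$ be a family of subsets of a finite set $V$, with VC-dimension at most $d\ge1$, in which any two members have symmetric difference of size at least $\delta>0$. Then there is a set $V_0\subseteq V$ of size at most $8d|V|/\delta$ on which $\mathcal P$ has at least $|\mathcal P|/2$ distinct traces.*

*Proof.* Haussler, Littlestone and Warmuth [10] give a deterministic rule with the following property. From a sample of $h$ independent uniform points of $V$, and the trace of any $P\in\mathcal P$ on the sample, it produces a set $P'$ with $\mathbf E|P\triangle P'|\le 2d|V|/(h+1)$.

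Take $h=\lfloor 8d|V|/\delta\rfloor$. By Markov's inequality, $|P\triangle P'|<\delta/2$ with probability at least $1/2$. So some sample achieves this for at least half of the members of $\mathcal P$. No two of these members have the same trace. ∎

## 3 Cliques and Their Duals

A *double clique of order $\nu$* is a matroid $N$, together with a partition $(S,S')$ of its ground set, such that $N|S$ and $N^*|S'$ are both isomorphic to $M(K_\nu)$. We first show how double cliques arise, and then show that within $\mathcal M$ their two halves can always be separated.

### Finding a Double Clique

**Lemma 2.** *For each $\nu$ there is an integer $D\ge1$ with the following property. Let $A$ be an $R\times C$ matrix over $\mathrm{GF}(p)$ and let $h\ge1$. Suppose that $R_0\subseteq R$ and $C_0\subseteq C$ have size at most $h$, that $A[R_0,C]$ has at least $Dh$ distinct columns, and that $A[R,C_0]$ has at least $Dh$ distinct rows. Then $M=M([I,A])$ has a double clique of order $\nu$ as a minor.*

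*Proof.* Let $\beta=\beta(\nu)$, $\nu_1=2\beta+2$ and $\sigma=\binom{\nu_1}2$, so that $\sigma>\beta\nu_1$. Choose $D\ge p$ with $D/p>\beta(\nu_1)$ and $D/p>(2+\sigma)(1+\beta p^\sigma)$.

The matroid $M/(R-R_0)$ has rank at most $h$ and has at least $Dh/p$ points (rank-one flats). So it has an $M(K_{\nu_1})$-minor, say on the set $S$. Choose a basis $B\supseteq R-R_0$ of $M$ such that this minor is $(M/(B-S))|S$. Let $A'$ be the standard matrix of $M$ for $B$.

Let $C_1=(R_0\cup C_0)-B$. Then $|C_1|\le2h$ and $R\cup C_0\subseteq B\cup C_1$. The dual of $M|(R\cup C_0)$ has at least $Dh/p$ points, and hence so does the dual of $M|(B\cup C_1)$. Therefore $A'[B,C_1]$ has at least $Dh/p-2h$ non-zero, pairwise non-parallel rows. Discard those indexed by $S$, and sort the others by their entries in the columns $S-B$. Some class $T$ has
$$|T|\ge (Dh/p-2h-\sigma)/p^\sigma>\beta(2h+\sigma).$$

Let $M_1$ be the minor of $M$ with standard matrix $A'[(S\cap B)\cup T,\ (S-B)\cup C_1]$. The restriction $M_1|S$ is simple, and it has rank at most $\nu_1$ because the rows in $T$ agree on $S-B$. The restriction $M_1^*|T$ is simple and has rank at most $2h+\sigma$. By Theorem 6(i), both have $M(K_\nu)$-minors.

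Contracting elements of $S$ does not change $M_1^*|T$, and deleting elements of $T$ does not change restrictions to subsets of $S$. So we obtain a minor $M_2$, and disjoint sets $S_2$ and $T_2$, with $M_2|S_2\cong M_2^*|T_2\cong M(K_\nu)$.

Consider any other element $e$ of $M_2$. A circuit and a cocircuit cannot meet in exactly one element, so $e\notin\operatorname{cl}(S_2)$ or $e\notin\operatorname{cl}^*(T_2)$. Contract $e$ in the first case and delete it otherwise. Both cliques are preserved, and repeating this step leaves a double clique. ∎

### Complete Sets

A set $F$ is *complete* in $M$ if $M|F$ has a restriction isomorphic to $M(K_{r(F)+1})$. Suppose that the non-zero vectors representing $F$ are, up to scaling, exactly the non-zero differences of some vectors $u_1,\dots,u_\nu$. Then $F$ is complete, as one sees by choosing an affine basis from among the $u_i$. It follows that, if $F$ is complete in a representable matroid $M$, then $F-\{e\}$ is complete in $M/e$ for every element $e$. Deleting an element outside $F$ also preserves completeness.

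**Lemma 3.** *There is a constant $t_0$ such that, if $M\in\mathcal M$, $F$ is complete in $M$, $F'$ is complete in $M^*$, and $F\cap F'=\emptyset$, then $\kappa_M(F,F')<t_0$.*

*Proof.* Let $w=qp^{q^2+q+1}$. Choose $t_0\ge1$ so that $p^q(pk)^w\big(\frac q{q+1}\big)^k<1$ for all $k\ge t_0$, and suppose that $k=\kappa_M(F,F')\ge t_0$.

By Tutte's Linking Theorem we may assume that $E(M)=F\cup F'$. Contracting an element of $F-\operatorname{cl}(F')$, or deleting an element of $F'-\operatorname{cl}^*(F)$, preserves both $k$ and the hypotheses. So we may assume that $F'$ is a basis. The standard matrix for $F'$ has rank $k$, its columns represent $M|F$, and its rows represent $M^*|F'$. Keep only the rows and columns in the two spanning cliques. After scaling, the matrix is then $G^\top HG$, where $H$ is a nonsingular $k\times k$ matrix and the columns of $G$ are the vectors $e_i$ and $e_i-e_j$ for $i<j$.

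Call a $(0,1)$-matrix with $k$ rows a *selector* if each row contains at most one 1.

**Claim.** *If $X$ and $Y$ are selectors and $Y$ has no zero column, then the column-matroid of $X^\top H^{-1}Y$ is a minor of $M$.*

To see this, describe $M$ by the null space $\{(z,x):z=G^\top HGx\}$. Deleting an element sets its coordinate to zero, and contracting an element ignores its coordinate. With $v=HGx$, the coordinates of $z$ are the numbers $v_i$ and $v_i-v_j$.

The column space of $Y$ is defined by equations of the forms $v_i=0$ and $v_i-v_j=0$. Delete the corresponding elements of $F'$, so that $v=Y\xi$ for some $\xi$. For each column of $Y$, keep one element $v_i$ with $i$ in its support, and contract the rest of $F'$. Next, $\ker X^\top$ is spanned by columns of $G$. Contract these columns and delete the rest of $F$. The resulting null space is $\{\xi:H^{-1}Y\xi\in\ker X^\top\}$, which proves the claim.

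Now choose a selector $X$ with $q$ columns at random, taking each row independently and uniformly from the $q+1$ possibilities. Fix a non-zero $f\in\mathrm{GF}(p)^q$. The entries of $Xf$ are independent, and none takes any one value with probability more than $q/(q+1)$. So $f^\top X^\top H^{-1}$ equals a given vector with probability at most $(q/(q+1))^k$. At most $(pk)^w$ vectors have $w$ or fewer non-zero entries. By the choice of $t_0$, there is an $X$ such that every non-trivial combination of the rows of $X^\top H^{-1}$ has more than $w$ non-zero entries.

The columns of this matrix span $\mathrm{GF}(p)^q$ even after any $w$ of them are removed. Hence they contain $p^{q^2+q+1}$ disjoint bases, and some list of $q$ vectors occurs as $p^{q+1}$ of these bases. Each vector of $\mathrm{GF}(p)^q$ is a sum of columns taken from $p$ copies of this basis. So we can choose $Y$ such that the columns of $X^\top H^{-1}Y$ are all the non-zero vectors of $\mathrm{GF}(p)^q$. By the claim, $M$ has a $\mathrm{PG}(q-1,p)$-minor, a contradiction. ∎

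### Lifts of a Clique

In the next lemma, the bound on $|J|$ does not depend on $j$.

**Lemma 4.** *Let $j,\nu'\ge1$, and let $\nu$ be sufficiently large in terms of $j$ and $\nu'$. Suppose that $M\in\mathcal M$ has disjoint sets $S$ and $L$ with $(M/L)|S=M(K_\nu)$ and $r_M(S)\le\nu-1+j$. Then there are the edge set $F\subseteq S$ of a complete subgraph on at least $\nu'$ vertices, and a set $J\subseteq F$ with $|J|\le3q$, such that $F-J$ is complete in $M/J$.*

*Proof.* Regard the elements of $M$ as vectors, and let $W=\operatorname{span}(S)\cap\operatorname{span}(L)$. Then $\dim W\le j$. After scaling, the edges are represented by vectors $g_{xy}=-g_{yx}$ whose sum around any directed cycle lies in $W$. Call this sum the *gain* of the cycle. It is a sum of gains of triangles on the vertices of the cycle.

Let $\mu=3jp^{j+1}$. While some $w\in W$ is the gain of a directed triangle, but not of $\mu$ vertex-disjoint ones, remove the vertices of a maximal family of disjoint triangles of gain $w$. Each $w$ is treated at most once, so at most $3\mu p^j$ vertices are removed. Let $F$ be the edge set of the remaining complete graph, which has at least $\nu'$ vertices if $\nu\ge\nu'+3\mu p^j$. Let $W_0$ be the span of the gains in $F$. Choose a basis $w_1,\dots,w_d$ of $W_0$ consisting of gains of triangles in $F$.

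Suppose that $d\ge q$. By the choice of $\mu$, we can greedily pick $p^d$ groups of triangles in $F$, all vertex-disjoint, such that each group has $p$ triangles of each gain $w_i$. For a group with directed triangles $x_1y_1z_1,\ x_2y_2z_2,\dots$, consider the cycle $x_1z_1x_2z_2\cdots$. Its gain lies in $W_0$. Replacing the edge $x_iz_i$ by the path $x_iy_iz_i$ adds the gain of that triangle. So each group contains a cycle with any prescribed gain in $W_0$.

We therefore have vertex-disjoint cycles whose gains are all the non-zero vectors of $W_0$. Contract all but one edge of each. The contracted edges form a forest, so their span meets $W$ trivially. The remaining edges give a $\mathrm{PG}(d-1,p)$-minor, a contradiction.

Thus $d<q$. Let $J$ be the union of $d$ triangles with gains $w_1,\dots,w_d$. Modulo $\operatorname{span}(J)$, all gains in $F$ vanish. So there are vectors $u_x$ with $g_{xy}=u_x-u_y$ in this quotient, and $F-J$ is complete in $M/J$. ∎

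### Separating a Double Clique

From now on, let $t=t_0+6q$. Let $N$ be a double clique with parts $S$ and $S'$, and suppose that $N$ is a minor of $M$. A set $Z\subseteq E(M)$ is *separating* if $S\cap Z$ spans $N|S$ and $S'-Z$ spans $N^*|S'$.

**Lemma 5.** *For all sufficiently large $\nu$, if $M\in\mathcal M$ has a double clique $N$ of order $\nu$ as a minor, then there is a separating set $Z$ with $\lambda_M(Z)<t$.*

*Proof.* Let $j=t(t+2)$. Take $\nu>2t+1$ large enough for Lemma 4 with this $j$ and with $\nu'=t+1$.

Of any graph and its complement, at least one is connected. Hence, for every $Z\subseteq E(M)$:

$(*)$ One of $S\cap Z$ and $S-Z$ spans $N|S$. Whenever one of them spans, the other has rank at most $\lambda_M(Z)$ in $N|S$. The same is true of $S'$ in $N^*|S'$.

Let $M$ be a counterexample with as few elements as possible. Then $M\neq N$, since otherwise $Z=S$ works by Lemma 3. Call a separating set $Z$ *tight* if $\lambda_M(Z)=t$.

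For each $e\in E(M)-E(N)$, one of $M\backslash e$ and $M/e$ has $N$ as a minor. That matroid has a separating set $Z_e$ of connectivity less than $t$. So both $Z_e$ and $Z_e\cup\{e\}$ are tight in $M$.

Let $Z_1$ and $Z_2$ be tight. By $(*)$, the set $S-(Z_1\cap Z_2)$ has rank at most $2t<\nu-1$ in $N|S$, so $S\cap Z_1\cap Z_2$ spans $N|S$. Thus $Z_1\cap Z_2$ is separating, and similarly so is $Z_1\cup Z_2$. By submodularity, both are tight.

In particular, $\bigcap_eZ_e$ is tight, and it is contained in $S\cup S'$. A set of rank at most $t$ in $M(K_\nu)$ has at most $\binom{t+1}2$ elements. So, by $(*)$, this intersection differs from $S$ in at most $t(t+1)$ elements. Hence $\lambda_M(S)\le j$. The complement of $\bigcup_e(Z_e\cup\{e\})$ shows in the same way that $\lambda_M(S')\le j$.

Write $N|S=(M/L)|S$. Then $r_M(S)-(\nu-1)\le\lambda_M(S)\le j$, so Lemma 4 gives sets $J\subseteq F\subseteq S$. Applied to $M^*$, it gives sets $J'\subseteq F'\subseteq S'$. Now $F-J$ is complete in $M/J\backslash J'$, and $F'-J'$ is complete in its dual. By Lemma 3, there is a set $Z$ with $F\subseteq Z\subseteq E(M)-F'$ and
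$$\lambda_M(Z)<t_0+|J|+|J'|\le t .$$
Since $F$ has rank at least $t$ in $N|S$, and $F'$ has rank at least $t$ in $N^*|S'$, it follows from $(*)$ that $Z$ is separating. This is a contradiction. ∎

## 4 The Main Result

We first establish a version of Theorem 3 over $\mathrm{GF}(p)$. A nonsingular integer matrix may be singular modulo $p$, so we allow nonsingularity to hold over another field. For a function $\phi$, let $\phi(A)$ be the matrix obtained by applying $\phi$ to each entry of $A$.

**Theorem 7.** *There is a constant $s=s(p,q)$ with the following property. Let $A$ be a square matrix over $\mathrm{GF}(p)$, of order at least 2, with $M([I,A])\in\mathcal M$. Suppose that $\phi(A)$ is nonsingular for some function $\phi$ from $\mathrm{GF}(p)$ to a field. Then two rows or two columns of $A$ differ in at most $s$ positions.*

*Proof.* Let $\rho=p^{2t}$. Take $\nu>2\rho+1$ large enough for Lemma 5, and take $D$ from Lemma 2. Choose $d\ge1$ with $2^{d+1}>p\alpha(d+1)^2$, and let $s=16dpD\rho$.

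Suppose that any two rows, and any two columns, differ in more than $s$ positions. Let $R$ and $C$ index the rows and columns, let $M=M([I,A])$, and write $\lambda=\lambda_M$. Choose a minimal set $X\subseteq R\cup C$ such that
$$\lambda(X)\le2t\quad\text{and}\quad|X|>2\rho .$$
Such a set exists, since $R\cup C$ qualifies. Let $A_X=A[R\cap X,C\cap X]$, and let $k$ be the larger of its two dimensions.

By (1), the matrix $A[R\cap X,C-X]$ has at most $\rho$ distinct rows, and $A[R-X,C\cap X]$ has at most $\rho$ distinct columns. As $k>\rho$, two rows or two columns indexed by $X$ agree outside $X$. So $k>s\ge 2\rho$. Moreover, the images of these two matrices under $\phi$ have rank at most $\rho$. Since $\phi(A)$ is nonsingular, $|R\cap X|$ and $|C\cap X|$ differ by at most $\rho$, and so both are at least $k/2$.

It follows that at least $k/(2\rho)$ rows indexed by $X$ agree outside $X$. In $A_X$, any two of them differ in more than $s$ positions. Encode each such row $i$ as the set $\{(j,A_{ij}):j\in C\cap X\}$. These sets lie in a ground set of size at most $pk$, and their symmetric differences have size more than $2s$. By (2) and the choice of $d$, their VC-dimension is at most $d$.

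Let $h=4dpk/s$, which is at least 1. By Lemma 1, there are at most $h$ columns on which $A_X$ has at least $k/(4\rho)=Dh$ distinct rows. The same holds for the transpose. By Lemma 2, $M$ has a double clique of order $\nu$ as a minor, with ground set inside $X$.

Lemma 5 now gives a set $Z$ with $\lambda(Z)<t$ such that $X\cap Z$ and $X-Z$ each have at least $\nu-1>2\rho$ elements. By symmetry and submodularity,
$$\lambda(X\cap Z)\le\lambda(Z)+\lambda(Z-X)\quad\text{and}\quad\lambda(X-Z)+\lambda(Z-X)\le\lambda(X)+\lambda(Z).$$
Adding these gives $\lambda(X\cap Z)+\lambda(X-Z)<4t$. So one of $X\cap Z$ and $X-Z$ contradicts the minimality of $X$. ∎

*Proof of Theorem 3.* Choose a prime $p>2\max(a,\Delta)$, and let $q=a$. For $A\in\mathcal A(a,\Delta)$, let $\bar A$ be its reduction modulo $p$. Distinct entries of $A$ remain distinct in $\bar A$.

Suppose that $M([I,\bar A])\notin\mathcal M$. The matroid $U_{a,2a}$ is self-dual and is a restriction of $\mathrm{PG}(a-1,p)$, so it is a minor of $M([I,\bar A])$. Thus there are disjoint sets $L$ and $S$, with $|S|=2a$, such that $L\cup Y$ is a basis for each $a$-element set $Y\subseteq S$. The corresponding determinants are non-zero modulo $p$, and hence non-zero. So $M([I,A])$ has a $U_{a,2a}$-minor, a contradiction.

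The first assertion now follows from Theorem 7, where $\phi$ sends each residue to its representative of least absolute value.

For the second, consider a nonsingular $k\times k$ submatrix with $k\ge2$. It belongs to $\mathcal A(a,\Delta)$, so it has two rows or two columns differing in at most $s$ positions. Subtract one from the other and expand along the difference. This writes the determinant as a combination of at most $s$ subdeterminants of order $k-1$, with coefficients of absolute value at most $2\Delta$. The bound follows by induction. ∎

To pass from determinants to rounding we use the following result.

**Theorem 8 (Jiang and Reis [12]).** *Let $A$ be an $m\times n$ matrix whose $k\times k$ subdeterminants have absolute value at most $\theta^k$ for all $k$. A randomized polynomial-time algorithm finds, with high probability, a vector $y\in\{\pm1\}^n$ with $\|Ay\|_\infty=O\big(\theta\sqrt{\log(2m)\log(2n)}\big)$.*

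*Proof of Theorem 2.* Remove repeated rows of $A$. By (2), applied to the matrix $\bar A$ above, $O(n^2)$ rows remain. By Theorems 3 and 8, there is a constant $\gamma_0$ such that, for any set $J$ of columns, we can find a vector $y$ with entries $\pm1$ on $J$ and $0$ elsewhere, satisfying $\|Ay\|_\infty\le\gamma_0\log n$. Repeating until this bound holds takes expected polynomial time.

We finish by the method of Lovász, Spencer and Vesztergombi [15]. Let $h=\lceil\log n\rceil$. Round each $x_j$ to a multiple of $2^{-h}$, upwards if $c_j\ge0$ and downwards otherwise. This changes each entry of $Ax$ by at most $\Delta$.

Then, for $i=h,h-1,\dots,1$, let $J$ be the set of coordinates that are odd multiples of $2^{-i}$. Find $y$ as above, negate it if $c^\top y<0$, and add $2^{-i}y$ to the current vector.

The final vector $z$ is integral and lies between $\lfloor x\rfloor$ and $\lceil x\rceil$. The objective never decreases, and $\|A(z-x)\|_\infty\le\Delta+\gamma_0\log n$. ∎

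## 5 Hardness Results

Both lower bounds use the *Haar matrix* $H_h$. Its rows are the leaves, and its columns the internal nodes, of the complete binary tree of depth $h$. An entry is $1$ if the leaf descends from the left child of the node, $-1$ if it descends from the right child, and $0$ otherwise.

Let $z$ be an integer vector and $\theta$ a real number. Walk down from the root, turning left at a node $w$ exactly when $z_w\ge\theta$. The leaf reached shows that
$$\text{some entry of }H_h(z-\theta\mathbf 1)\text{ is at least }h\cdot\operatorname{dist}(\theta,\mathbf Z).\tag{3}$$

We also use a standard construction. Let $u$ be a non-zero row and $g$ a non-zero column. *Substituting* the row $u$ of $\binom{B}{u}$ into the column $g$ of $[g,G]$ produces the matrix
$$\begin{pmatrix}B&0\\ gu&G\end{pmatrix}.$$
As a standard matrix, it represents a 2-sum of the two matroids involved. Every 3-connected minor of a 2-sum is isomorphic to a minor of one of its parts [17].

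*Proof of Theorem 4.* Let $h$ be even and let $A=H_h$, so that $n=2^h-1$. The vector $b=\frac12A\mathbf 1$ is integral, and $x=\frac12\mathbf 1$ is feasible for (LP). By (3), every integer vector violates some inequality by at least $h/2$.

We obtain $H_{i+1}$ from $H_i$ by substituting each row into the first column of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, which is a standard matrix of $U_{2,4}$. So $M([I,A])$ is built by 2-sums from matroids with at most four elements. It therefore has no $U_{2,5}$- or $U_{3,5}$-minor. ∎

For Theorem 5 we need a divisibility constraint that survives large violations.

**Lemma 6.** *Let $K\ge4$ be a power of 2, and let $H=H_{K+\log K}$. One can construct a non-zero $(0,\pm1)$-vector $g$ such that, for every integer $v$:*

*(i) if $K$ divides $v$, then $Hy=vg$ for some integer vector $y$;*

*(ii) if $Hy-vg\le\tau\mathbf 1$ for some integer vector $y$, then $\operatorname{dist}(v,K\mathbf Z)\le\tau$.*

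*Moreover, $M([I,-g,H])$ has no $U_{5,10}$-minor.*

*Proof.* For a node $w$, let $\sigma(w)$ be the number of left turns minus the number of right turns on the path from the root to $w$. A node $w$ of depth $K$ has $K$ leaves below it, and $|\sigma(w)|\le K$. Choose the entries of $g$ at these leaves to have sum $\sigma(w)$.

For any node $w$, let $\mu(w)$ be the mean of $g$ over the leaves below $w$. Then $\mu(w)=\sigma(w)/K$ when $w$ has depth at most $K$. Hence $\mu$ vanishes at the root, and $K\mu(w)$ is an integer for every $w$.

For (i), let $y_w=v(\mu(w')-\mu(w))$, where $w'$ is the left child of $w$. Each entry of $Hy$ telescopes to the corresponding entry of $vg$.

For (ii), average the $K$ inequalities below each node of depth $K$. The variables of depth at least $K$ cancel, leaving $H_K(y'-\frac vK\mathbf 1)\le\tau\mathbf 1$, where $y'$ consists of the other variables. Now apply (3).

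Finally, let $X_w$ consist of the rows and columns of $H$ in the subtree at $w$. By (1), $\lambda(X_w)\le2$, and so $\lambda(X_w-\{w\})\le3$. These sets and the singletons form a branch-decomposition in which every displayed set has $\lambda\le3$. Having such a decomposition is preserved under minors. But every branch-decomposition of $U_{5,10}$ displays a partition with at least four elements on each side, and such a partition has $\lambda\ge4$. ∎

We reduce from the following NP-complete problem [4, Problem SP1].

**Bounded 3D Matching.**

INSTANCE: Disjoint sets $V_1,V_2,V_3$ of equal size, and a family $\mathcal F$ of triples, each having one element in each $V_i$, such that no element is in more than three triples.

PROBLEM: Is there a subfamily of $\mathcal F$ that covers each element exactly once?

*Proof of Theorem 5.* Let $K$ be the least power of 2 with $K\ge\max(4,\log|\mathcal F|)$, and take $H$ and $g$ from Lemma 6. Let $d_e=K/4$ for $e\in V_1\cup V_2$, and let $d_e=K/2$ for $e\in V_3$.

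For each $T\in\mathcal F$, introduce a vector $y^T$ of variables and a variable $f_{Te}$ for each $e\in T$. Write $v_T$ for the expression $\sum_{e\in T}f_{Te}$. The constraints are:

(a) $0\le f_{Te}\le d_e$ for each $T$ and each $e\in T$;

(b) $\sum_{T\ni e}f_{Te}=d_e$ for each element $e$;

(c) $Hy^T-v_Tg\le0$ for each $T$.

Write each equation as two inequalities, and each variable as the difference of two non-negative variables. This gives a system $Ax\le b$ of polynomial size, with coefficients in $\{0,\pm1\}$ and with $n\le2|\mathcal F|(3+K2^K)\le2^{4K}$.

Consider the matrix before the variables are split. The rows (a) and (b), together with one row for each expression $v_T$, form a totally unimodular matrix. Indeed, apart from unit rows and negated copies of rows, it is the incidence matrix of a bipartite graph. The rows (c) arise by substituting each row $v_T$ into the first column of $[-g,H]$. Splitting the variables only adds parallel elements. Since $U_{5,10}$ is 3-connected and is not regular, Lemma 6 shows that $A\in\mathcal A(5,1)$.

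Given an exact cover, let $f_{Te}=d_e$ for its triples and $f_{Te}=0$ for the others. Then $v_T\in\{0,K\}$, and Lemma 6(i) supplies $y^T$. So (IP) is feasible.

Conversely, suppose that an integer vector violates each inequality by at most $\tau=K/50$. Note that $\tau\ge\frac1{200}\log n$ and that $d_e>10\tau$. By (a) and Lemma 6(ii), each $v_T$ is within $\tau$ of $0$ or of $K$. Call $T$ *chosen* in the second case. By (a), $f_{Te}\ge d_e-3\tau$ if $T$ is chosen, and $-\tau\le f_{Te}\le3\tau$ if it is not.

If an element $e$ lies in no chosen triple, then the sum in (b) is at most $9\tau<d_e-\tau$. If it lies in two or more, then the sum is at least $2d_e-7\tau>d_e+\tau$. Both are impossible, so the chosen triples form an exact cover. ∎

## 6 Equations and Bounded Variables

The rounding in Theorem 2 respects integer bounds on the variables, and its error bound is two-sided. It therefore applies to programs in equality form. Below, $\gamma$ is the constant of Theorem 2.

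**Corollary 1.** *Let $A\in\mathcal A(a,\Delta)$ and $d\in\mathbf Z^n$, and suppose that the linear program $\max(c^\top x:Ax=b,\ 0\le x\le d)$ is feasible. In expected polynomial time we can find an integer vector $z$ with $0\le z\le d$ and $\|Az-b\|_\infty\le\gamma\log n$, whose objective value is at least that of the linear program.*

The branch-width of $U_{a,2a}$ grows with $a$. So Corollary 1 applies whenever $A$ has bounded entries and $M([I,A])$ has bounded branch-width. In contrast with the exact algorithms of [2], the running time is polynomial in the binary lengths of $b$ and $d$.

The identity matrix cannot be dropped from the hypothesis. A Hadamard matrix $A$ of order $n\ge2$ has independent columns, yet $b=\frac12A\mathbf 1$ is integral and $\|Az-b\|_\infty\ge\frac12\sqrt n$ for every integer vector $z$.

Finally, when the right-hand sides are large, the violation can be exchanged for a small loss in the objective. Rounding $(1-\varepsilon)x$, where $x$ is optimal for (LP), gives the following.

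**Corollary 2.** *Let $A\in\mathcal A(a,\Delta)$ and let $0<\varepsilon<1$ be rational. Suppose that (LP) is bounded and that every entry of $b$ is at least $\gamma\varepsilon^{-1}\log n$. In expected polynomial time we can find a feasible solution of (IP) whose value is at least $1-\varepsilon$ times the optimum of (LP).*
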